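\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newcommand{\D}{{}^{C}\!D^{\alpha}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\begin{frontmatter}

\title{The shape of optimal reinvestment policies for resources with Caputo dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study the resource problem of Ali, Lobo Pereira and Gama with a nonlinear growth law. The stock obeys a Caputo equation of order $0<\alpha<1$, and consumption is measured by a fractional integral of the same order. We ask what remains of the classical rule of first investing everything and then consuming everything. For every increasing, strictly concave $C^1$ law, the optimal stock grows at full speed and afterwards never increases. This follows from a general theorem on scalar autonomous Caputo systems which allow zero velocity and have a concave running reward depending only on the state. The control, however, may be far from classical. If $\alpha\le1/2$ and the law is $C^2$ with negative second derivative, a nonzero optimal control is never bang-bang. If $\alpha>1/2$, one switch suffices under an explicit curvature bound. For every $\alpha$, a suitable concave law makes investment pause on any prescribed closed subset of an intermediate time interval. We also show that concavity cannot be dropped from the first result.
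\end{abstract}

\end{frontmatter}

\section{Introduction}

Fractional optimal control problems (FOCPs) describe decisions in systems whose evolution depends on their whole past. Their optimality conditions are now well developed. Maximum principles are proved in \cite{BB,LY}, dynamic programming is treated in \cite{Go1}, and linear systems can be reduced to ordinary ones \cite{Go2}. Much less is known about the global shape of the solutions of nonlinear problems.

Ali, Lobo Pereira and Gama \cite{APG} illustrate their maximum principle with a resource of which a fraction $u$ is reinvested and the rest is consumed. Their problem is the case $F(x)=x$ of
\[
\text{Maximize }\ {}_0I_T^\alpha\big[(1-u)F(x)\big]\quad\text{subject to}\quad {}_0^C\!D_t^\alpha x=uF(x),\quad 0\le u\le1,
\]
and they obtain a control with one switch, from $1$ to $0$. When $\alpha=1$, such a control is optimal for every increasing growth law $F$, because it is best to reach the final stock as early as possible. This is the familiar rule of allocation theory \cite{Co}. It belongs with the most rapid approach paths of Spence and Starrett \cite{SS} and the monotonicity theorem of Hartl \cite{Ha}.

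The classical arguments cut trajectories into pieces and join them again, which is not allowed in the presence of memory. Their conclusions may fail as well: optimal investment can oscillate in models with non-exponential depreciation \cite{BR}. For Caputo equations, the closest result known to us is the monotonicity of the solutions of scalar autonomous equations without control \cite{FLLX}.

In this paper, we ask whether the rule ``invest first, consume later'' survives for $0<\alpha<1$, or whether it is an accident of the linear law. The answer has four parts.
\begin{itemize}
\item For increasing, strictly concave $F\in C^1$, the optimal stock grows at full speed up to some time and is nonincreasing afterwards (Theorem 4.1). This is a case of Theorem 3.1, which requires no convexity of the dynamics and allows any terminal cost.
\item Suppose that $F\in C^2$, that $F''<0$, and that the horizon is long enough for investment to pay. If $\alpha\le1/2$, the peak is always followed by maintenance, that is, by times at which $0<u<1$. If $\alpha>1/2$ and the curvature of $F$ is small, there is no maintenance (Theorem 4.2).
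\item For a suitable concave law, maintenance is interrupted exactly on a prescribed closed set (Theorem 4.3).
\item For every $\alpha\in(0,1)$, the first conclusion fails for some increasing nonconcave law (Theorem 4.4).
\end{itemize}

Our main tool is a variant, with an obstacle, of Halperin's level function \cite{Hal}, known in economics as ironing \cite{My}. The new observation is that this operation preserves bounds on the Caputo derivative, although that derivative is nonlocal. The threshold $1/2$ has an analogue in the separation of phases in the two-phase fractional obstacle problem \cite{ALP}, whose results we do not use.

Section 2 collects the facts from fractional calculus that we need. Section 3 contains the general theorem, and Section 4 treats the resource problem. Section 5 solves the linear and the saturating laws explicitly and corrects the switching time given in \cite{APG}. Section 6 closes with some open questions.

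\section{Some preliminaries on fractional trajectories}

Throughout, $0<\alpha<1$ and $T>0$. We put
\[
k(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad
\kappa(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)},\qquad
\nu(t)=-\kappa'(t)=\frac{\alpha\,t^{-1-\alpha}}{\Gamma(1-\alpha)}.
\]
The standard facts recalled here can be found in \cite{KST,GKMR}.

\head{Definition 2.1.} The left and right fractional integrals are
\[
I^\alpha v(t)=\int_0^tk(t-s)v(s)\,ds,\qquad I_T^\alpha g(t)=\int_t^Tk(s-t)g(s)\,ds.
\]
A continuous function $x$ has Caputo derivative $\D x=v\in L^\infty(0,T)$ if $x=x(0)+I^\alpha v$. Equivalently, $I^{1-\alpha}(x-x(0))(t)=\int_0^tv\,ds$.

\medskip
By Fubini's theorem,
\begin{equation}\label{dual}
\int_0^Tg\,I^\alpha v\,dt=\int_0^Tv\,I_T^\alpha g\,dt,\qquad g\in L^1,\ v\in L^\infty.
\end{equation}
The operator $I^\alpha$ maps bounded subsets of $L^\infty$ to bounded sets of $\alpha$-H\"older functions. Hence every bounded sequence in $L^\infty$ has a subsequence $v_n$ such that $v_n\to v$ weakly$^*$ and $I^\alpha v_n\to I^\alpha v$ uniformly. We refer to this fact as compactness.

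\head{Definition 2.2.} A function $z$ is \emph{regular} if it is absolutely continuous on $[0,T]$ and $|z'(t)|\le Ct^{\alpha-1}$ a.e.

\medskip
The Caputo derivative of a regular function is bounded and continuous on $(0,T]$, where it is given by
\begin{align}
\D z(t)&=\int_0^t\kappa(t-s)z'(s)\,ds\label{cap}\\
&=\kappa(t)\big(z(t)-z(0)\big)+\int_0^t\nu(t-s)\big(z(t)-z(s)\big)\,ds.\label{mar}
\end{align}

We write $e_\alpha(c,t)=t^{\alpha-1}E_{\alpha,\alpha}(ct^\alpha)$ for the $\alpha$-exponential function. The solution of $\D d=cd+g$, $d(0)=0$, is the convolution $e_\alpha(c,\cdot)*g$, and $0\le e_\alpha(c,\cdot)\le k$ when $c\le0$. We also use the fractional Gronwall inequality. In particular, if $d\ge0$ is integrable and $d\le Ak+KI^\alpha d$ with $A,K\ge0$, then $d\le Ae_\alpha(K,\cdot)$.

\head{Definition 2.3.} Fix $x_0\in\mathbb R$ and Lipschitz functions $f_\pm:\mathbb R\to\mathbb R$ with $f_-\le0\le f_+$. A \emph{trajectory} is a function $x$ on $[0,T]$ such that
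\begin{equation}\label{incl}
x(0)=x_0,\qquad f_-(x(t))\le\D x(t)\le f_+(x(t))\quad\text{a.e.}
\end{equation}
We denote by $\overline x$ and $\underline x$ the trajectories with $\D\overline x=f_+(\overline x)$ and $\D\underline x=f_-(\underline x)$.

\head{Lemma 2.1.} The trajectories form a compact subset of $C[0,T]$, and each of them satisfies $x\le\overline x$. The function $\overline x$ is nondecreasing and regular.

\head{Proof of Lemma 2.1.} Gronwall's inequality bounds the trajectories and their Caputo derivatives uniformly, and (\ref{incl}) passes to the limits given by compactness.

Let $K$ be a Lipschitz constant of $f_+$, and let $d=x-\overline x$. Then $\D d+Kd\le2Kd^+$. Convolution with $e_\alpha(-K,\cdot)$ gives $d^+\le2KI^\alpha d^+$, so $d^+=0$.

Since zero velocity is allowed, $t\mapsto\overline x((t-h)^+)$ is a trajectory for every $h>0$. It lies below $\overline x$, which is therefore nondecreasing. Finally, $d_h(t)=\overline x(t+h)-\overline x(t)$ satisfies $d_h\le Mhk+KI^\alpha d_h$, where $M=\max f_+(\overline x)$. Thus $d_h\le Mh\,e_\alpha(K,\cdot)$, and $\overline x$ is regular. \done

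The next identity restarts an adjoint equation at an intermediate time.

\head{Lemma 2.2.} Let $g\in L^1(0,T)$ be locally bounded on $[0,T)$, and put $q(t)=I_T^\alpha g(t)-k(T-t)$. Then, for $0\le t<a<T$,
\begin{equation}\label{restart}
q(t)=\int_t^ak(s-t)\Big[g(s)+\int_a^T\nu(\sigma-s)q(\sigma)\,d\sigma\Big]ds.
\end{equation}

\head{Proof of Lemma 2.2.} We have $I_T^{1-\alpha}q(t)=\int_t^Tg\,ds-1$. Subtract the same identity at $a$, and use $\kappa(\sigma-a)-\kappa(\sigma-t)=\int_t^a\nu(\sigma-s)\,ds$. This gives
\[
\int_t^a\kappa(s-t)q(s)\,ds=\int_t^aB(s)\,ds,
\]
where $B(s)=O((a-s)^{-\alpha})$ is the bracket in (\ref{restart}). Hence both sides of (\ref{restart}) have the same right integral of order $1-\alpha$ on $(0,a)$. This operator is injective, and both sides are continuous on $[0,a)$. \done

\section{The FOCP statement and the shape of its solutions}

Let us consider the problem
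\[
(P)\qquad\text{Maximize }\ \int_0^Tw(t)U(x(t))\,dt+\Phi(x(T))\quad\text{subject to (\ref{incl})},
\]
where $\Phi$ is an arbitrary real function. Any constraint on $x(T)$ may be added. Our assumptions are the following.
\begin{itemize}
\item[(H1)] The functions $f_\pm$ are Lipschitz and $f_-\le0\le f_+$.
\item[(H2)] The function $U:\mathbb R\to\mathbb R$ is concave and $C^1$.
\item[(H3)] The weight $w$ is positive, continuous and integrable on $[0,T)$, and $(T-t)^{1+\alpha}w(t)$ is nonincreasing.
\end{itemize}
Hypothesis (H3) holds for the Riemann--Liouville weights $(T-t)^{\beta-1}/\Gamma(\beta)$ of all orders $\beta>0$, with or without a discount factor.

\head{Definition 3.1.} A continuous function $z$ is \emph{peaked}, with peak time $t_1\in[0,T]$, if $z=\overline x$ on $[0,t_1]$ and $z$ is nonincreasing on $[t_1,T]$. It is \emph{troughed} if, for some $t_1$, it equals $\underline x$ on $[0,t_1]$ and is nondecreasing on $[t_1,T]$.

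\head{Theorem 3.1.} Assume (H1)--(H3), and let $x$ be a trajectory with $U'(x(T))\ge0$. Then there is a peaked trajectory $\hat x$ such that
\[
\hat x(T)=x(T),\qquad\int_0^TwU(\hat x)\,dt\ge\int_0^TwU(x)\,dt.
\]
If $U$ is strictly concave and $x$ is not peaked, the inequality is strict. If $U'(x(T))\le0$, the same statements hold with ``troughed'' in place of ``peaked''.

In particular, for strictly concave $U$, every solution of $(P)$ changes direction at most once. If it does change direction, it moves at extreme speed until then.

\head{Proof of Theorem 3.1.}

The idea is to move stock towards earlier times, by averaging, as far as the obstacle $\overline x$ permits. By (\ref{mar}), stock held in the recent past lowers the Caputo derivative more than stock held long ago. This will preserve the lower bound in (\ref{incl}). The upper bound and the flat pieces are handled by an auxiliary result.

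\head{Lemma 3.1.} Let $z$ be peaked, with peak time $t_1$ and with $\D z\in L^\infty$.
\begin{itemize}
\item[(a)] For almost every $t>t_1$ we have $\D z(t)\le f_+(z(t))$, with strict inequality if $f_+(z(t))>0$.
\item[(b)] If $z$ is regular and constant on $[a,t]$, where $t_1\le a<t$, then $\D z(t)\ge\min\{0,\D z(a)\}$. Here $\D z(0)$ is read as $0$.
\end{itemize}

\head{Proof of Lemma 3.1.} (a) Put $\ell=z(t)$ and $y=\min\{\overline x,\ell\}$. Then $z\ge y$ on $[0,t]$ and $z\le y$ on $[t,T]$. Since $\kappa$ is positive and decreasing,
\[
I^{1-\alpha}(z-y)(t+h)\le I^{1-\alpha}(z-y)(t),\qquad h>0.
\]
For almost every $t$, therefore, $\D z(t)$ is at most the derivative of $I^{1-\alpha}(y-x_0)$ at $t$, with $\ell$ held fixed. If $\ell\le x_0$, that derivative is $(\ell-x_0)\kappa(t)\le0$. Otherwise, let $t_0\le t_1$ be the first time at which $\overline x=\ell$. By (\ref{cap}), the derivative is
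\[
\int_0^{t_0}\kappa(t-s)\overline x'(s)\,ds<\int_0^{t_0}\kappa(t_0-s)\overline x'(s)\,ds=f_+(\ell).
\]

(b) The case $a=0$ is trivial. For $a>0$, the function $\rho(s)=((a-s)/(t-s))^\alpha$ decreases on $[0,a]$ and takes values in $[0,1]$. Since $z'\ge0$ before $t_1$ and $z'\le0$ after it,
\[
\D z(t)=\int_0^a\rho(s)\kappa(a-s)z'(s)\,ds\ge\rho(t_1)\,\D z(a).
\]
This proves the lemma. \done

We return to the theorem. The change $x\mapsto-x$ reduces its second case to the first. In Steps 1--3 we work with a function $x\in C^1[0,T]$ which satisfies, for some $\eta\ge0$,
\begin{equation}\label{smooth}
x(0)=x_0,\qquad x\le\overline x,\qquad\D x\ge f_-(x)-\eta.
\end{equation}

\medskip\noindent\emph{Step 1: averaging.} For $c\ge x_0$, put
\[
Q_c(s)=\int_0^s\big(\min\{\overline x,c\}-x\big)w\,dt.
\]
Let $\ell$ be the least $c\ge x_0$ for which $Q_c\ge0$ on $[0,T]$. It exists and is at most $\overline x(T)$. Let $t_1$ be the first time at which $\overline x=\ell$.

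There is $b\in[t_1,T]$ with $Q_\ell(b)=0$. If $\ell=x_0$, take $b=0$. Otherwise choose $c_n\uparrow\ell$ and $s_n$ with $Q_{c_n}(s_n)<0$. Since $x\le\overline x$, necessarily $\overline x(s_n)>c_n$, and any limit point of $s_n$ will do. If $b<T$, then $x(b)=\ell$. This is clear for $b=0$, and otherwise follows from $Q_\ell'(b)=0$.

Define $z=\min\{\overline x,\ell\}$ on $[0,b]$. If $b<T$, regard $A=\int_b^sxw\,dt$ as a $C^1$ function of $W=\int_b^sw\,dt$, for $s\in[b,T]$. Let $\tilde A$ be its least concave majorant. It agrees with $A$ at both ends and is affine on each interval where $\tilde A>A$. At an interior point of contact it is differentiable, with the same derivative as $A$. Hence $\tilde A$ is $C^1$, and we put $z=d\tilde A/dW$ on $[b,T]$. From $A\le\tilde A\le\ell W$ and $x(b)=\ell$ we get $z(b+)=\ell$. Thus $z$ is peaked, with peak time $t_1$.

Let $Q(s)=\int_0^s(z-x)w\,dt$ and $Z=\{s\in[b,T]:Q(s)=0\}$. By construction:
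\begin{itemize}
\item $Q\ge0$ on $[0,T]$, and $b,T\in Z$;
\item $z=x$ on $Z\setminus\{T\}$;
\item $z$ is constant on each component of $[b,T]\setminus Z$.
\end{itemize}
The first property gives $z(T)\le x(T)$. By the other two, every nonzero increment of $z$ over an interval in $[b,T)$ is an increment of $x$ over a subinterval. So $z$ is Lipschitz on $[b,T]$, and it is regular by Lemma 2.1. Also, $\min x\le z\le\overline x(T)$.

We claim that
\begin{equation}\label{jensen}
\int_0^TU'(z)(x-z)w\,dt\le0.
\end{equation}
The set $Z$ contributes zero, and so does each component of $[b,T]\setminus Z$. On $[0,t_1]$ we have $x-z\le0$ and $U'(z)\ge U'(\ell)$, while $z=\ell$ on $[t_1,b]$. The contribution of $[0,b]$ is therefore at most $-U'(\ell)Q(b)=0$.

\medskip\noindent\emph{Step 2: the lower bound.} We show that
\begin{equation}\label{lower}
\D z\ge f_-(z)-\eta\quad\text{on }(0,T).
\end{equation}
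On $(0,b]$ this follows from (\ref{cap}), because $z$ is nondecreasing there and $f_-\le0$.

Let $a\in Z\cap(0,T)$. By (H3), the function
\[
\omega(s)=\frac{\nu(a-s)}{w(s)}=\frac{\alpha}{\Gamma(1-\alpha)}\Big(\frac{T-s}{a-s}\Big)^{1+\alpha}\frac1{(T-s)^{1+\alpha}w(s)}
\]
is nondecreasing on $[0,a)$. Since $z(a)=x(a)$ and $Q(a)=0$, we have $Q(s)=O((a-s)^2)$, so $\omega(s)Q(s)\to0$ as $s\uparrow a$. Formula (\ref{mar}) and integration by parts give
\[
\D z(a)-\D x(a)=-\int_0^a\omega\,dQ=\int_0^aQ\,d\omega\ge0.
\]
Together with (\ref{smooth}), this proves (\ref{lower}) at $a$. Lemma 3.1(b) and $f_-\le0$ extend it to the components of $[b,T]\setminus Z$.

\medskip\noindent\emph{Step 3: the endpoint.} Put $\xi=x(T)$, so that $z(T)\le\xi\le\overline x(T)$. If $\xi\ge\ell$, let $\hat x=\min\{\overline x,\xi\}$. If $\xi<\ell$, let $\hat x$ follow $z$ until the first time after $t_1$ at which $z=\xi$, and stay constant afterwards. In both cases $\hat x$ is regular and peaked, and
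\begin{equation}\label{end}
\hat x(T)=x(T),\qquad z\le\hat x\le\max\{z,x(T)\}.
\end{equation}
It satisfies (\ref{lower}), by monotonicity in the first case and by Lemma 3.1(b) in the second. By Lemma 3.1(a), both $z$ and $\hat x$ satisfy the upper bound in (\ref{incl}).

\medskip\noindent\emph{Step 4: general trajectories.} Let $x$ be a trajectory and $v=\D x$. Extend $x$ by $x_0$ and $v$ by $0$ to negative times. Let $x_\varepsilon=\rho_\varepsilon*x$, where $\rho_\varepsilon$ is a smooth probability density supported in $(0,\varepsilon)$. Then $\D x_\varepsilon=\rho_\varepsilon*v$, and $x_\varepsilon\to x$ uniformly. Since $\overline x$ is nondecreasing and $f_-(x_0)\le0$, the function $x_\varepsilon$ satisfies (\ref{smooth}) with some $\eta_\varepsilon\to0$.

Steps 1--3 produce $z_\varepsilon$ and $\hat x_\varepsilon$ with uniformly bounded Caputo derivatives. Along a subsequence, these functions and their peak times converge. The limits $z$ and $\hat x$ are peaked trajectories satisfying (\ref{jensen}) and (\ref{end}).

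Concavity and (\ref{jensen}) give $\int wU(x)\le\int wU(z)$. The inequality is strict if $U$ is strictly concave and $x\ne z$. Finally, $U$ is nondecreasing on $(-\infty,x(T)]$, so (\ref{end}) gives $U(z)\le U(\hat x)$. \done

\section{The resource problem and its maintenance phase}

Let $x_0>0$, and let $F:[x_0,\infty)\to(0,\infty)$ be Lipschitz and nondecreasing. These are standing assumptions on the growth law. From now on, $w(t)=k(T-t)$. We consider
\begin{eqnarray*}
(R)\quad\text{Maximize}&&J=\int_0^Tw(t)(1-u(t))F(x(t))\,dt\\
\text{subject to}&&\D x=uF(x),\quad x(0)=x_0,\quad u(t)\in[0,1],
\end{eqnarray*}
over measurable controls. Its trajectories are those of (\ref{incl}) with $f_-=0$ and $f_+(y)=F(\max\{y,x_0\})$. Because the index and the dynamics have the same order,
\begin{equation}\label{J}
J=\int_0^TwF(x)\,dt-\big(x(T)-x_0\big).
\end{equation}
Thus $(R)$ has the form $(P)$, and it has a solution by Lemma 2.1.

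Here $\overline x$ is strictly increasing, since $F(\overline x)$ is positive and nondecreasing. Also, since $k'<0$, the stock strictly decreases on any interval where $u=0$, once some investment has been made. We put
\[
s_\alpha=\Big(\frac{\Gamma(2\alpha)}{\Gamma(\alpha)}\Big)^{1/\alpha}.
\]

\head{Theorem 4.1.} Let $F$ be $C^1$ and strictly concave. Then $(R)$ has a unique optimal process $(x^*,u^*)$. There is $t_1\in[0,T)$ such that:
\begin{itemize}
\item $u^*=1$ a.e.\ on $[0,t_1]$;
\item $x^*$ is nonincreasing on $[t_1,T]$, and $u^*<1$ a.e.\ there;
\item $u^*=0$ a.e.\ near $T$.
\end{itemize}
Moreover, $t_1>0$ if and only if $F'(x_0)T^\alpha>s_\alpha^\alpha$. Otherwise $u^*\equiv0$.

\head{Theorem 4.2.} Let $F$ be $C^2$ with $F''<0$, and let $F'(x_0)T^\alpha>s_\alpha^\alpha$.
\begin{itemize}
\item[(a)] If $\alpha\le1/2$, the set $\{0<u^*<1\}$ has positive measure in every interval $(t_1,t_1+\delta)$.
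\item[(b)] If $\alpha>1/2$, put
\[
d_\alpha=\frac{\Gamma(2\alpha)}{\Gamma(\alpha)\Gamma(\alpha+1)},\qquad
\varepsilon_\alpha=\frac{\Gamma(\alpha)^3\,\Gamma(3\alpha)}{\Gamma(2\alpha)^2\,\Gamma(2\alpha-1)}.
\]
Suppose that
\begin{equation}\label{curv}
|F''(z)|\,F(y)\le\varepsilon_\alpha F'(y)^2
\end{equation}
whenever $x_0\le z\le y\le\overline x(T)$ and $y-z\le d_\alpha F(y)/F'(y)$. Then $u^*=0$ a.e.\ on $(t_1,T)$.
\end{itemize}

\head{Theorem 4.3.} Let $0<t_1<t_2=T-s_\alpha$, and let $\psi\in C^1[t_1,t_2]$ be nonnegative. For every sufficiently small $\eta>0$, there is a concave $C^1$ law $F$, with $\inf F'>0$, for which $(R)$ has a unique optimal process, and
\[
u^*=1\ \text{on }(0,t_1),\qquad u^*F(x^*)=\eta\psi\ \text{on }(t_1,t_2),\qquad u^*=0\ \text{on }(t_2,T).
\]
In particular, $u^*$ is continuous on $(t_1,t_2)$, and its zero set there can be any relatively closed set.

\head{Theorem 4.4.} For every $T>s_\alpha$, there is a $C^1$ law $F$, with $\inf F'>0$, for which no optimal process consists of full reinvestment followed by a nonincreasing stock.

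\medskip
We begin with the maximum principle for $(R)$. Its necessity part is of the kind proved in \cite{BB,LY}, and we include a short direct argument.

\head{Lemma 4.1.} Let $F\in C^1$, let $(x,u)$ be admissible, and let $p$ solve
\begin{equation}\label{adj}
p=I_T^\alpha\big[F'(x)\mu\big],\qquad\mu=up+(1-u)w.
\end{equation}
If $u$ is optimal, then
\begin{equation}\label{max}
u=1\ \text{a.e.\ on }\{p>w\},\qquad u=0\ \text{a.e.\ on }\{p<w\},
\end{equation}
and hence $\mu=\max\{p,w\}$. If $F$ is concave, (\ref{max}) is also sufficient.

\head{Proof of Lemma 4.1.} The Neumann series gives a unique integrable solution of (\ref{adj}). It is continuous on $[0,T)$ and satisfies
\begin{equation}\label{pbound}
0\le p(t)\le C(T-t)^{2\alpha-1},
\end{equation}
where $C$ depends only on $\alpha$, $T$ and $\sup F'$. Let $(y,\tilde u)$ be another process. By (\ref{dual}),
\[
\int_0^T\mu F'(x)(y-x)\,dt=\int_0^Tp\big(\tilde uF(y)-uF(x)\big)\,dt.
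\]
It follows that
\begin{align*}
J(\tilde u)-J(u)={}&\int_0^T(p-w)(\tilde u-u)F(y)\,dt\\
&+\int_0^T\mu\big[F(y)-F(x)-F'(x)(y-x)\big]\,dt.
\end{align*}
Under (\ref{max}) and concavity, both terms are nonpositive.

Conversely, let $u$ be optimal, and take $\tilde u=u+\varepsilon(u_1-u)$ for any control $u_1$. Then $y-x=O(\varepsilon)$ uniformly, so the second term is $o(\varepsilon)$. Therefore $\int(p-w)(u_1-u)F(x)\,dt\le0$ for all $u_1$, which is (\ref{max}). \done

For a bounded function $G$, a change of variable gives
\begin{equation}\label{ratio}
\frac{I_T^\alpha(Gw)(t)}{w(t)}=\frac{(T-t)^\alpha}{\Gamma(\alpha)}\int_0^1\big(\theta(1-\theta)\big)^{\alpha-1}G\big(t+\theta(T-t)\big)\,d\theta.
\end{equation}
For $G\equiv1$, this equals $((T-t)/s_\alpha)^\alpha$.

\head{Proof of Theorem 4.1.} The trajectories form a convex set, because $F$ is concave, and (\ref{J}) is strictly concave on it. This gives uniqueness.

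Apply Theorem 3.1 with $U$ a strictly concave $C^1$ extension of $F$. It shows that $x^*$ is peaked, and Lemma 3.1(a) gives $u^*<1$ a.e.\ after the peak time $t_1$. By (\ref{pbound}), $p/w\to0$ at $T$, so $u^*=0$ near $T$.

Since $x^*\ge x_0$, we have $t_1=0$ exactly when $u^*\equiv0$. The adjoint of the zero control satisfies $p/w=F'(x_0)((T-t)/s_\alpha)^\alpha$. By Lemma 4.1, this control is optimal exactly when $F'(x_0)T^\alpha\le s_\alpha^\alpha$. \done

\head{Proof of Theorem 4.2.} If a control equals $1$ on $(0,t_1)$ and $0$ on $(t_1,t')$, then $x'(s)=\int_0^{t_1}k'(s-\sigma)F(\overline x(\sigma))\,d\sigma$ for $t_1<s<t'$. Writing $X=\overline x(t_1)$, we obtain
\begin{equation}\label{decay}
F(x_0)\big[k(s-t_1)-k(s)\big]\le-x'(s)\le F(X)k(s-t_1).
\end{equation}

(a) By Theorem 4.1 and (\ref{max}), $p\ge w$ on $[0,t_1]$ and $p\le w$ on $[t_1,T)$. So $p(t_1)=w(t_1)$, and on $[t_1,T)$ the quotient $p/w$ is given by (\ref{ratio}) with $G=F'(x^*)$. Denote the integral in (\ref{ratio}) by $S(t)$. Then $S(t)\le\Gamma(\alpha)(T-t)^{-\alpha}$ on $[t_1,T)$, with equality at $t_1$. Hence
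\begin{equation}\label{dini}
\limsup_{h\downarrow0}\frac{S(t_1+h)-S(t_1)}h<\infty.
\end{equation}

Suppose that $u^*=0$ a.e.\ on some $(t_1,t_1+\delta)$. By (\ref{decay}) and $F''<0$, there is $c>0$ such that $G'(s)\ge c(s-t_1)^{\alpha-1}$ just after $t_1$. Moreover, $G$ is nondecreasing on all of $[t_1,T]$, by Theorem 4.1. The difference quotients under the integral defining $S$ are therefore nonnegative. By Fatou's lemma, for some $c',\theta_0>0$,
\[
\liminf_{h\downarrow0}\frac{S(t_1+h)-S(t_1)}h\ge c'\int_0^{\theta_0}\theta^{2\alpha-2}\,d\theta=\infty.
\]
This contradicts (\ref{dini}). Since $u^*<1$ a.e.\ after $t_1$, part (a) follows.

(b) We construct a control with one switch that satisfies (\ref{max}). For a trial value $t_1\in[0,T)$, let $x$ correspond to $u=\mathbf 1_{[0,t_1]}$. Put $G(s)=F'(x(\max\{s,t_1\}))$, and let $r(t)$ be the expression (\ref{ratio}). The number $r(t_1)$ depends continuously on $t_1$. It exceeds $1$ for $t_1=0$ and tends to $0$ as $t_1\uparrow T$. Fix $t_1$ with $r(t_1)=1$.

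Since $G\ge F'(X)>0$, we have
\begin{equation}\label{rlow}
r(t)\ge F'(X)\Big(\frac{T-t}{s_\alpha}\Big)^\alpha,\qquad(T-t_1)^\alpha\le\frac{s_\alpha^\alpha}{F'(X)}.
\end{equation}
Integrating (\ref{decay}) now gives $0\le X-x(s)\le d_\alpha F(X)/F'(X)$ for $s\ge t_1$. By (\ref{curv}) and (\ref{decay}),
\[
0\le G'(s)\le\varepsilon_\alpha F'(X)^2k(s-t_1),\qquad s>t_1.
\]
The function $G$ is absolutely continuous, so $r$ is locally absolutely continuous on $[0,T)$. With $\tau=\max\{t,t_1\}$,
\[
r'(t)=-\frac{\alpha\,r(t)}{T-t}+\frac{(T-t)^{-\alpha}}{\Gamma(\alpha)}\int_\tau^T(s-t)^{\alpha-1}(T-s)^\alpha G'(s)\,ds.
\]
We use $(s-t)^{\alpha-1}(s-t_1)^{\alpha-1}\le(s-\tau)^{2\alpha-2}$ and $(T-t)^{1-2\alpha}\le(T-\tau)^{1-2\alpha}$. With Euler's beta function $\mathrm B$, and by (\ref{rlow}), this yields
\begin{align*}
(T-t)^{1-\alpha}r'(t)&\le-\frac{\alpha F'(X)}{s_\alpha^\alpha}+\varepsilon_\alpha F'(X)^2(T-\tau)^\alpha\,\frac{\mathrm B(2\alpha-1,\alpha+1)}{\Gamma(\alpha)^2}\\
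&\le F'(X)\Big[-\frac\alpha{s_\alpha^\alpha}+\varepsilon_\alpha s_\alpha^\alpha\,\frac{\mathrm B(2\alpha-1,\alpha+1)}{\Gamma(\alpha)^2}\Big]=0.
\end{align*}
Thus $r\ge1$ before $t_1$ and $r\le1$ after it.

On $[t_1,T)$, the adjoint of $u$ is $p=rw\le w$. On $[0,t_1]$, the difference $d=p-rw$ solves
\[
d(t)=\int_t^{t_1}k(s-t)\big[F'(x)d+\big(F'(x)r-F'(X)\big)w\big]\,ds.
\]
The coefficient and the source are nonnegative, so $d\ge0$ and $p\ge w$. By Lemma 4.1, $u$ is optimal, and by uniqueness it is $u^*$. \done

\head{Remark 4.1.} Let $F(y)=y^\gamma$ with $0<\gamma<1$. The number $d_\alpha=\Gamma(2\alpha+1)/(2\Gamma(\alpha+1)^2)$ increases strictly with $\alpha$ and equals $1$ at $\alpha=1$, so $d_\alpha<1$. For $\gamma>d_\alpha$, the quotient $|F''(z)|F(y)/F'(y)^2$ in (\ref{curv}) is at most
\[
\frac{1-\gamma}\gamma\Big(1-\frac{d_\alpha}\gamma\Big)^{-2},
\]
which tends to $0$ as $\gamma\uparrow1$. Hence, for $\alpha>1/2$ and $\gamma$ close to $1$, the optimal control is bang-bang with at most one switch, for all $x_0$ and $T$. For $\alpha\le1/2$, no nonzero optimal control is bang-bang, however close $\gamma$ is to $1$.

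\medskip
The remaining proofs use an explicit price of holding stock. Let $t_2=T-s_\alpha>0$. Put $\lambda=1$ on $[t_2,T]$, and
\begin{equation}\label{lambda}
\lambda(t)=\frac1{w(t)}\int_{t_2}^T\nu(\sigma-t)\,w(\sigma)\Big[1-\Big(\frac{T-\sigma}{s_\alpha}\Big)^\alpha\Big]d\sigma,\qquad0\le t<t_2.
\end{equation}
The quotient $\nu(\sigma-t)/w(t)$ increases strictly with $t$, so $\lambda$ is positive and strictly increasing on $[0,t_2)$. Analytic continuation of the beta integral gives
\[
\int_0^1\frac{\theta^{\alpha-1}-\theta^{2\alpha-1}}{(1-\theta)^{1+\alpha}}\,d\theta=\frac{\Gamma(2\alpha)\Gamma(1-\alpha)}{\alpha\Gamma(\alpha)}.
\]
Hence $\lambda(t_2-)=1$, and $\lambda$ is continuous. By (\ref{ratio}), and by Lemma 2.2 with $g=\lambda w$ and $a=t_2$,
\begin{equation}\label{price}
I_T^\alpha(\lambda w)<w\ \text{on }(t_2,T),\qquad I_T^\alpha(\lambda w)=w\ \text{on }[0,t_2].
\end{equation}

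\head{Lemma 4.2.} Let $F$ be concave and $0<t_1\le t_2$. Let $x$ be a trajectory with $x=\overline x$ on $[0,t_1]$ and $\D x=0$ on $(t_2,T)$. Suppose that $x(t)$ maximizes $y\mapsto F(y)-\lambda(t)y$ for every $t\in[t_1,T]$, and that it is the only maximizer for $t\in(t_1,t_2)$. Then $x$ is the unique optimal trajectory.

\head{Proof of Lemma 4.2.} Let $y$ be any trajectory, and let $v=\D y\ge0$. By (\ref{dual}) and (\ref{price}),
\[
\int_0^T\lambda w\,(y-x_0)\,dt\le\int_0^Twv\,dt=y(T)-x_0,
\]
with equality exactly when $v=0$ a.e.\ on $(t_2,T)$. By (\ref{J}), the payoff of $y$ is at most
\[
\int_0^Tw\,\big[F(y)-\lambda\,(y-x_0)\big]\,dt.
\]
For $t\ge t_1$, the bracket is largest at $x(t)$. For $t<t_1$ we have $\lambda(t)<\lambda(t_1)$, so the bracket is strictly increasing in $y$ on $[x_0,x(t_1)]$. Since $y(t)\le\overline x(t)=x(t)$, it is again largest at $x(t)$. Thus $x$ is optimal. Equality forces $y=x$ on $[0,t_2]$ and $v=0$ afterwards. \done

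\head{Proof of Theorem 4.3.} The law will be read off from the declining part of the trajectory. That part depends on the initial growth, and hence on the law, so we use a fixed point. Let
\[
\mathcal K=\{\varphi\in C[0,t_1]:\ x_0\le\varphi(t)\le x_0E_\alpha(t^\alpha)\}.
\]
For $\varphi\in\mathcal K$, let $v$ equal $\varphi$ on $[0,t_1]$, $\eta\psi$ on $(t_1,t_2)$, and $0$ on $[t_2,T]$. Put $x_\varphi=x_0+I^\alpha v$. For $t_1<t<t_2$,
\[
x_\varphi'(t)\le-x_0\big[k(t-t_1)-k(t)\big]+\eta\,C_\psi\,k(t-t_1),
\]
where $C_\psi$ does not depend on $\varphi$ or $\eta$. Also, $k(t)\le(1-t_1/T)^{1-\alpha}k(t-t_1)$. For all small $\eta$, every $x_\varphi$ is therefore strictly decreasing on $[t_1,t_2]$, and hence on $[t_1,T]$. We also require $\eta\max\psi<x_0$.

Define
\[
F_\varphi(y)=y-\int_{t_1}^{t_2}\big(y-x_\varphi(t)\big)^+\,d\lambda(t).
\]
This function is concave and $C^1$. Its derivative is $1$ for $y\le x_\varphi(t_2)$ and $\lambda(t_1)$ for $y\ge x_\varphi(t_1)$. In between it is strictly decreasing, and
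\begin{equation}\label{match}
F_\varphi'(x_\varphi(t))=\lambda(t),\qquad t_1\le t\le T.
\end{equation}
Since $x_\varphi(t_2)>x_0$, we have $x_0\le F_\varphi(y)\le y$ for $y\ge x_0$. Moreover, $x_0\le x_\varphi(t)\le x_0E_\alpha(t^\alpha)$ on $[0,t_1]$. So the map $\varphi\mapsto F_\varphi(x_\varphi)|_{[0,t_1]}$ sends $\mathcal K$ into itself. It is continuous, and its values are uniformly $\alpha$-H\"older. By Schauder's theorem it has a fixed point $\varphi$.

For $F=F_\varphi$, the function $x_\varphi$ is a trajectory with the stated control. By (\ref{match}) and Lemma 4.2, it is the unique optimal one. Finally, every closed set is the zero set of a nonnegative smooth function. \done

\head{Proof of Theorem 4.4.} Fix $t_1\in(0,t_2)$. Let $F_0$ and $(x^*,u^*)$ be given by the preceding proof with $\psi=0$. Put $X=x^*(t_1)$ and $m=\lambda(t_1)$, so that $m=F_0'(X)=\min F_0'$. Choose a smooth function $0\le\chi\le1$, compactly supported in $(x^*(t_2),\infty)$ and equal to $1$ near $X$. Define
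\[
F_h(y)=F_0(y)+\frac m2\,h\,\chi(y)\cos(y/h).
\]
For small $h>0$, this is a $C^1$ law with $m/4\le F_h'\le2$ and $F_h(x_0)=x_0$.

Suppose that, along a sequence $h\to0$, the law $F_h$ has a peaked optimal trajectory $x_h$, with peak time $t_h$. Every uniform limit of $x_h$ is a trajectory for $F_0$. It is optimal, as comparison with the fixed control $u^*$ shows. By compactness and uniqueness, $x_h\to x^*$ uniformly. Since $x^*$ is strictly monotone on each side of $t_1$, also $t_h\to t_1$.

Let $p_h$ be the adjoint, and put $q_h=p_h-w$. Lemmas 3.1(a) and 4.1 give
\begin{equation}\label{signs}
q_h\ge0\ \text{on }[0,t_h],\qquad q_h\le0\ \text{on }[t_h,T).
\end{equation}
Fix a small $\delta>0$. For small $h$ we have $x_h<x^*(t_2)$ on $[t_2+\delta,T]$. On this interval $F_h'(x_h)=1$, and so $p_h=I_T^\alpha w$. Use $q_h\le0$ on the rest of $[t_h,T)$, and let $\delta\downarrow0$. By (\ref{lambda}),
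\[
\int_{t_h}^T\nu(\sigma-s)q_h(\sigma)\,d\sigma\le-m\,w(t_1)+o(1),
\]
uniformly for $0<t_h-s=O(h)$.

By (\ref{adj}) and (\ref{pbound}), the functions $p_h$ are equicontinuous near $t_1$. As $p_h(t_h)=w(t_h)$, for the same $s$ we have
\[
F_h'(x_h(s))\,p_h(s)=w(t_1)\Big[m-\frac m2\sin\frac{x_h(s)}h\Big]+o(1).
\]
Lemma 2.2 with $a=t_h$ now gives, for $0<t_h-t=O(h)$,
\begin{equation}\label{osc}
q_h(t)\le-\frac{m\,w(t_1)}2\int_t^{t_h}k(s-t)\sin\frac{x_h(s)}h\,ds+o(h^\alpha).
\end{equation}

On $(0,t_h]$ we have $x_h'=x_0k+I^\alpha(F_h'(x_h)x_h')$. Hence the derivatives $x_h'$ are at least $x_0k(T)$, and they are uniformly bounded and equicontinuous on $[t_1/2,t_h]$. Choose $t<t_h$ such that
\[
\frac{x_h(t)}h\in2\pi\mathbb Z,\qquad L_h=\frac{x_h(t_h)-x_h(t)}h\in[2\pi,4\pi).
\]
Then $t_h-t=O(h)$, and the integral in (\ref{osc}) equals
\[
\frac1{\Gamma(\alpha)}\Big(\frac h{x_h'(t_h-)}\Big)^\alpha\Big[\int_0^{L_h}\theta^{\alpha-1}\sin\theta\,d\theta+o(1)\Big].
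\]
Because $\theta^{\alpha-1}$ is strictly decreasing, the last integral is at least $\int_0^{2\pi}\theta^{\alpha-1}\sin\theta\,d\theta>0$. So $q_h(t)<0$ for small $h$, contrary to (\ref{signs}). Every $F_h$ with $h$ sufficiently small therefore has the required property. \done

\section{Illustrative example}

Let $T>s_\alpha$ and $t_2=T-s_\alpha$. We first take $F(y)=y$, which is the problem of \cite{APG}. Lemma 4.2, with $t_1=t_2$, shows that the unique optimal control switches from $1$ to $0$ at
\[
t_2=T-\Big(\frac{\Gamma(2\alpha)}{\Gamma(\alpha)}\Big)^{1/\alpha}.
\]
The stock equals $x_0E_\alpha(t^\alpha)$ until $t_2$ and then strictly decreases.

In \cite{APG} the switch is placed at $T-\Gamma(\alpha+1)^{1/\alpha}$, and the stock is taken to be constant afterwards. Both statements need correction when $\alpha<1$. The difference in the switching time comes from the multiplier of consumption, which is the unbounded function $w$ and not the constant $1$. For $\alpha=1/2$, the final period of consumption has length $1/\pi$ instead of $\pi/4$.

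Next, let production saturate:
\[
F(y)=\min\{y,c\},\qquad x_0<c<x_0E_\alpha(t_2^\alpha).
\]
Define $t_1<t_2$ by $x_0E_\alpha(t_1^\alpha)=c$. Consider the process that grows at full speed until $t_1$, holds the stock at $c$ until $t_2$, and then stops investing. By (\ref{cap}), its control is
\[
u^*(t)=\begin{cases}
1,&0\le t\le t_1,\\[1mm]
\displaystyle\frac{x_0}c\int_0^{t_1}\kappa(t-s)\,e_\alpha(1,s)\,ds,&t_1<t<t_2,\\[3mm]
0,&t_2\le t\le T.
\end{cases}
\]
The middle expression is positive and decreases strictly from $1$, so the process is admissible. On $[t_1,t_2)$ we have $0<\lambda<1$, and $c$ is the only maximizer of $F(y)-\lambda y$. On $[t_2,T]$ we have $\lambda=1$, and every $y\le c$ is a maximizer. By Lemma 4.2, this is the unique optimal process.

The maintenance phase is thus present in this example for every $\alpha<1$. At each fixed time inside it, the control tends to $0$ as $\alpha\uparrow1$, because of the factor $1/\Gamma(1-\alpha)$ in $\kappa$. In this limit we recover the classical policy.

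\section{Conclusion}

For an increasing, strictly concave $C^1$ growth law, the classical rule survives as a statement about the stock, which rises at full speed and never rises again. It does not survive as a statement about the control. The single switch of the linear model is destroyed by any negative curvature when $\alpha\le1/2$, whereas it persists under small curvature when $\alpha>1/2$. Concavity alone puts no restriction on the pattern of pauses during maintenance, and without concavity even the statement about the stock fails.

Two questions are left open. Theorem 4.4 rules out a rise at full speed followed by a decline, but it does not produce two separate peaks. We do not know whether an increasing nonconcave law can force them. It would also be of interest to extend Theorem 3.1 to running rewards that are strictly concave in the Caputo derivative as well as in the state.

\end{document}
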